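# High Dimensional Censored Quantile Regression without a Sparse Quantile Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate-dependent censoring, sequential methods reach a regression quantile by passing through all lower quantiles. Existing high dimensional theory requires each of these to be sparse. We show that this requirement can be dropped when the linear model holds on a box of covariate values. We construct a polynomial-time estimator whose error at level $\tau$ is of order $\sqrt{s(\tau)\log(p\vee n)/n}$, where $s(\tau)$ is the sparsity at that level alone. Under a condition on the design, all coefficient functions are estimated uniformly at the rate $\sqrt{\log(p\vee n)/n}$, even if none of them vanishes. The censoring distribution is neither modeled nor assumed smooth. The sequential Lasso, by contrast, can have error of order $(\log p/n)^{1/4}$ at levels where no covariate has any effect. We also construct root-$n$ confidence intervals without a signal strength condition, and show that their sparsity requirement is necessary up to one logarithmic factor.

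*Key words and phrases.* High dimensional survival data, censored quantile regression, covariate balancing, exponential weights, minimax rate.

## 1. Introduction

Survival studies often record many more covariates than subjects, and the covariates that govern early failures need not be those that govern typical survival. Quantile regression [Koenker and Bassett (1978)] lets the analyst separate the two. In the globally concerned formulation of Zheng, Peng and He (2015), one chooses an interval $[\tau_L,\tau_U]$ of quantile levels and asks which covariates act there, and how strongly.

For complete data, the difficulty of this question is determined by the sparsity at the chosen levels [Belloni and Chernozhukov (2011)]. Censoring links the levels together. When the censoring time is only conditionally independent of the response, the methods of Portnoy (2003) and Peng and Huang (2008) start at a low level $\tau_0$ and move upward, with each fit using all earlier ones.

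Zheng, Peng and He (2018) brought this recursion to high dimensions. Write
$$\omega=\sqrt{\log(p\vee n)/n}.$$
Their Lasso estimator has an error bound of order $e^{cs}\sqrt s\,\omega$, where $s$ counts the covariates active anywhere in $[\tau_0,\tau_U]$. He, Pan, Tan and Zhou (2022) removed the exponential factor for a smoothed recursion when $n\gtrsim s^3\log p$. Fei, Zheng, Hong and Li (2023) obtained confidence intervals after a screening step that must retain the active covariates. All three papers assume sparsity at the lower levels as well as at the levels of interest. Bradic and Guo (2016) and Hong (2023) avoid the recursion, but treat fixed censoring.

Sparsity at the lower levels is hard to defend, because early failures may have many weak causes. Nor can these causes be ignored. If they also affect dropout, omitting them makes the censoring dependent. We ask whether a sparse target can still be estimated at its own rate, and obtain the following answers.

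1. At every level $\tau$, an error of order $\sqrt{s(\tau)}\,\omega$ is attainable in polynomial time, however many covariates act at other levels (Theorem 4.2). This is the rate of the Lasso for uncensored data.
2. If the inverse Gram matrix has rows of bounded $\ell_1$ norm, all $p$ coefficient functions are estimated uniformly at rate $\omega$. Signals above a constant multiple of $\omega$ then suffice for exact selection (Corollary 4.1).
3. If the sparsity at each level is $o(\sqrt n/\log^2(p\vee n))$, a coefficient has an asymptotically normal root-$n$ estimator, without screening or a censoring model (Theorem 4.3).
4. With $s\le1/\omega$ covariates acting only at lower levels, an error of order $s\omega^2$ is unavoidable, even if the target support is known (Theorem 4.4). So the rate in item 2 is sharp for a single coefficient, and the condition in item 3 is sharp up to a logarithm.
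5. The sequential Lasso does not have the property in item 1. Its error can be of order $\sqrt\omega$ where $s(\tau)=1$ (Proposition 4.1).

Our starting point is that quantile hyperplanes which do not cross on a box have slopes of bounded $\ell_1$ variation. This fact underlies the noncrossing constraints of Bondell, Reich and Wang (2010); see also Szendrei, Bhattacharjee and Schaffer (2024). An $\ell_1$ bound gives only the slow rate $\sqrt\omega$. Its square, however, is exactly the noise level of a sparse regression. It therefore suffices to remove every first-order effect of the lower quantiles.

The usual correction would require the censoring distribution, which we cannot estimate. We instead run a recursion over *subjects*. Each subject receives a predicted quantile curve and weights that take only two values. The weights balance the risk sets using only a lower bound on the probability of remaining at risk. The predictions use products of covariates, although the model is linear, and this enlargement cancels their first-order bias.

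Several ingredients are borrowed:

- Balancing in place of a missingness model follows Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021).
- The weight rule is an instance of Blackwell's (1956) approachability, in the spirit of Vovk, Takemura and Shafer (2005) and Gupta et al. (2022).
- The regret bound is classical [Cesa-Bianchi and Lugosi (2006)]. Learning from monotone residuals is related to Kakade et al. (2011), and fitting extra directions to remove bias is the idea of van der Laan and Rubin (2006).
- The last step of the confidence interval follows Zhang and Zhang (2014), and the lower bound uses a sparse mixture as in Cai and Guo (2017).

Section 2 reviews the model, Section 3 describes the methods, and Section 4 states their properties. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Censored quantile regression

Let $T$ and $C$ be the logarithms of the survival and censoring times, with $C=\infty$ allowed. They are independent given $Z=(1,\tilde Z^T)^T$, which takes values in a covariate space $\mathcal Z\subset\mathbb R^p$. We observe independent copies of $(X,\Delta,Z)$, where $X=T\wedge C$ and $\Delta=1\{T\le C\}$. Put $N(t)=\Delta1\{X\le t\}$ and $H(\tau)=-\log(1-\tau)$. We write $\mathbb E_n$ for a sample average and $u^{(j)}$ for the $j$th coordinate of $u$.

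Fix $0<\tau_0<\tau_L<\tau_U<1$. Let $h_0,h_L,h_U$ be their images under $H$, and let $J$ be an open interval containing $I=[h_0,h_U]$. The model is
$$Q_T(\tau\mid z)=z^T\beta_0(\tau),\qquad z\in\mathcal Z,\quad H(\tau)\in J.\tag{1}$$
On the cumulative hazard scale we write $\theta(h)=\beta_0(1-e^{-h})$ and $q(h,z)=z^T\theta(h)$.

The L-HDCQR estimator of Zheng, Peng and He (2018) is a step function $\tilde\beta$ on a grid $\tau_0<\tau_1<\cdots$. After rescaling their objective, $\tilde\beta(\tau_k)$ minimizes
$$\mathbb E_n\Big[\Delta(Z^T\beta-X)_+-Z^T\beta\Big(\tau_0+\int_{\tau_0}^{\tau_k}1\{X\ge Z^T\tilde\beta(u)\}\,dH(u)\Big)\Big]+\eta_k\|\beta\|_1.\tag{2}$$

### 2.2. Sparsity at the levels of interest

The target of variable selection is
$$S^*=\Big\{j:\sup_{\tau\in[\tau_L,\tau_U]}|\beta_0^{(j)}(\tau)|>0\Big\}.$$
We measure the complexity of a single level by
$$s_n(\tau)=\sum_{j=1}^p\min\{1,|\beta_0^{(j)}(\tau)|/\omega\}.$$
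This is at most $s(\tau)=\|\beta_0(\tau)\|_0$, and also at most $\|\beta_0(\tau)\|_1/\omega$.

## 3. Proposed methods

For ease of notation, the sample consists of four blocks of $n$ subjects. Estimation uses the first two. Let
$$m=\lceil\sqrt n\rceil,\qquad\epsilon=(h_U-h_0)/m,\qquad h_k=h_0+k\epsilon,\qquad I_k=(h_{k-1},h_k].$$
The tuning constants $A_0,A_1,A_2,L,W,\kappa$ depend only on the constant $K$ of Section 4.1 and are specified in the appendices.

### 3.1. Sequential prediction of quantile curves

On the first block, compute a centering vector
$$b\in\arg\min_\beta\ \mathbb E_n[\Delta(Z^T\beta-X)_+-\tau_0Z^T\beta]+A_0\omega\|\beta\|_1.\tag{3}$$

Given an increasing curve $\hat q$ on $I$, define a subject's exposures and residuals by
$$\begin{gathered}y_k=\frac1\epsilon\int_{I_k}1\{X\ge\hat q(h)\}\,dh,\qquad \xi_0=N(\hat q(h_0))-\tau_0,\\ \xi_k=N(\hat q(h_k))-N(\hat q(h_{k-1}))-\epsilon y_k,\qquad 1\le k\le m.\end{gathered}\tag{4}$$
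For a vector $u$ of any dimension, let
$$\Pi(u)^{(a)}=\frac{\sinh(\omega u^{(a)})}{\sum_{a'}\cosh(\omega u^{(a')})}.$$
Then $\|\Pi(u)\|_1\le1$. Put $\mu(h)=e^{-\kappa(h-h_0)}$.

We maintain vectors $U_*\in\mathbb R^{p^2}$, $U=(U_1,\dots,U_m)\in\mathbb R^{mp^2}$ and $V_1,\dots,V_m\in\mathbb R^{4p^4}$, all initially zero. Let $\Pi(U)_r$ be the $r$th block of $\Pi(U)$. For subjects $i=1,\dots,n$ of the second block, set $\phi_i=Z_i\otimes Z_i$ and perform three steps.

**(a) Predict.** Compute
$$a_i=-L\langle\Pi(U_*),\phi_i\rangle,\qquad f_{ik}=-L\sum_{r=k}^m\langle\Pi(U)_r,\phi_i\rangle,\qquad v_{ik}=f_{ik}\vee\frac1{2K}.$$
Let $\hat q_i$ be the continuous curve that starts at $\hat q_i(h_0)=Z_i^Tb+a_i$ and has slope $v_{ik}$ on $I_k$.

**(b) Weight.** With $t_{ik}=\hat q_i(h_k)-Z_i^Tb$, let
$$\psi_{ik}=(1,\ v_{ik}^{-1},\ v_{ik}^{-2},\ t_{ik}v_{ik}^{-2})\otimes\phi_i\otimes\phi_i.$$
Set $w_{ik}=W$ if $\langle\Pi(V_k),\psi_{ik}\rangle>0$, and $w_{ik}=1$ otherwise.

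**(c) Update.** Read $(X_i,\Delta_i)$ and compute (4) along $\hat q_i$. For all $r$ and $k$, update
$$\begin{gathered}U_*\leftarrow U_*+\phi_i\xi_{i0},\qquad U_r\leftarrow U_r+\phi_i\sum_{k=1}^r\mu(h_k)w_{ik}\xi_{ik},\\ V_k\leftarrow V_k+\psi_{ik}(1-w_{ik}y_{ik}).\end{gathered}$$

The pass takes $O(n^{3/2}p^4)$ operations.

### 3.2. The estimator

We use the predictions as uncensored responses in a Dantzig selector [Candès and Tao (2007)]. For $\tau\in[\tau_0,\tau_U]$, let $\hat\beta(\tau)$ minimize $\|\beta\|_1$ subject to
$$\big\|\mathbb E_nZ_i\{\hat q_i(H(\tau))-Z_i^T\beta\}\big\|_\infty\le A_1\omega,\qquad\|\beta-b\|_1\le L.\tag{5}$$
These linear programs are separate across levels and share their tuning constants.

### 3.3. Confidence intervals

We describe the procedure for $\beta_0^{(j)}(\tau_U)$. Any level of interest can play the role of $\tau_U$. Let $\hat\Sigma=\mathbb E_nZZ^T$ on the second block, and let $\hat\theta(h)=\hat\beta(1-e^{-h})$.

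First, let $\bar\theta$ minimize $\max_k\|\vartheta(h_k)-\hat\theta(h_k)\|_1$ over cubic splines $\vartheta$ with knots $h_k$, subject to
$$\|\vartheta'(h_0)\|_1+\|\vartheta''(h_0)\|_1+\sup_h\|\vartheta'''(h)\|_1\le A_2,\qquad\max_k\|\hat\Sigma\{\vartheta(h_k)-\hat\theta(h_k)\}\|_\infty\le A_2\omega.$$
Let $\hat u$ minimize $\|u\|_1$ subject to $\|\hat\Sigma u-\mathbf e_j\|_\infty\le A_2\omega$, where $\mathbf e_j$ is the $j$th unit vector. From now on, compute (4) along the curve $Z^T\bar\theta(h)$.

Second, restart the $V_k$ at zero on the third block. Run only the weight rule and the updates of $V_k$, using the features
$$\psi_k(z)=\big(\{z^T\bar\theta'(h_k)\}^{-1},\ \{z^T\bar\theta'(h_k)\}^{-2}\big)\otimes z^{\otimes4}.$$
Let $\bar w_k(z)$ be the average, over the $n$ rounds, of the weight that a subject with covariate $z$ would have received.

Third, on the fourth block compute
$$\Xi_i=(Z_i^T\hat u)\{Z_i^T\bar\theta'(h_U)\}\Big\{\frac{\xi_{i0}}{1-\tau_0}+\sum_{k=1}^m\bar w_k(Z_i)\xi_{ik}\Big\}.$$
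Set $\check\beta^{(j)}=\bar\theta^{(j)}(h_U)-\mathbb E_n\Xi$, and let $\hat\sigma^2$ be the sample variance of the $\Xi_i$. If a step is undefined, the output is arbitrary.

## 4. Theoretical studies

### 4.1. Notation and regularity conditions

Let $\Sigma=EZZ^T$ and $\|u\|_\Sigma^2=u^T\Sigma u$, and let $\|\cdot\|$ be the Euclidean norm. Put $\Lambda(t\mid z)=-\log\Pr(T>t\mid z)$. Primes denote derivatives in $h$, and dots denote derivatives in $t$.

Fix $K\ge2$ such that $h_U-h_0\ge1/K$ and $J=(h_0-1/K,\ h_U+1/K)\subset(0,K)$. Besides (1), we assume the following.

**(C1)** (*Covariate space*) $\mathcal Z\subset\{1\}\times[-1,1]^{p-1}$, and the closed convex hull of $\mathcal Z$ contains $\{1\}\times[-1/K,1/K]^{p-1}$.

**(C2)** (*Hazard*) For $z\in\mathcal Z$, the function $\Lambda(\cdot\mid z)$ maps an open interval $\mathcal T(z)$ onto $J$. On this interval it has a derivative $\lambda$ with $1/K\le\lambda\le K$ and $|\dot\lambda|,|\ddot\lambda|\le K$.

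**(C3)** (*Censoring*) $\Pr(C\ge t\mid z)\ge1/K$ for $t\in\mathcal T(z)$. Moreover, with $\pi(z)=\Pr\{C<q(h_0+1/K,z)\mid z\}$, we have $\pi_n:=E\pi(Z)\le K\omega$.

**(C4)** (*Design*) The smallest eigenvalue of $\Sigma$ is at least $1/K$, and $E(Z^Tu)^4\le K\|u\|_\Sigma^4$ for all $u$.

**(C5)** (*Size at one level*) $s_n(\tau^\circ)\le K/\omega$ for some, possibly unknown, $\tau^\circ\in[\tau_0,\tau_U]$.

Condition (C1) concerns the set on which the model is postulated. It places no lower bound on the probability of any part of the box, and it allows discrete covariates. It is what gives linearity its force, since on a set of linearly independent points every function is linear.

Condition (C2) asks for one more derivative than Zheng, Peng and He (2018), but only of the law of $T$. The law of $C$ may have atoms and may depend on all covariates in any measurable way. The second part of (C3) corresponds to their Assumption 3.1, with the recursion started slightly below their initial level.

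Condition (C5) holds if one level has $O(1/\omega)$ nonzero coefficients. By Lemma C.1, it also holds, after enlarging $K$, if a single conditional quantile is bounded on $\mathcal Z$. In that case no sparsity is assumed at any level.

Unless stated otherwise, $c>0$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. We assume that $\omega$ is below a sufficiently small constant of this kind. "With high probability" means with probability $1-O((p\vee n)^{-1})$.

### 4.2. Estimation and variable selection

Our main result says that the errors of the predicted quantiles correlate with the covariates no more than independent noise would.

**Theorem 4.1.** *Under (C1)–(C5), with high probability,*
$$\sup_{h\in I}\big\|\mathbb E_nZ_i\{\hat q_i(h)-Z_i^T\theta(h)\}\big\|_\infty\le A_1\omega.$$

This reduces the censored problem to a linear regression at each level.

**Theorem 4.2.** *Under (C1)–(C5), with high probability, simultaneously for all $\tau\in[\tau_0,\tau_U]$,*
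$$\|\hat\beta(\tau)-\beta_0(\tau)\|\lesssim\sqrt{s_n(\tau)}\,\omega,\qquad\|\hat\beta(\tau)-\beta_0(\tau)\|_1\lesssim s_n(\tau)\,\omega,$$
*and* $\|\Sigma\{\hat\beta(\tau)-\beta_0(\tau)\}\|_\infty\lesssim\omega$.

Applying $\Sigma^{-1}$ to the vector in the last bound gives the following corollary.

**Corollary 4.1.** *Suppose also that $\max_j\|\Sigma^{-1}\mathbf e_j\|_1\le K$. There is $A_3=A_3(K)$ such that, with high probability,*
$$\max_j\sup_{\tau\in[\tau_0,\tau_U]}|\hat\beta^{(j)}(\tau)-\beta_0^{(j)}(\tau)|\le A_3\omega.$$
*On this event, $\hat S=\{j:\sup_{[\tau_L,\tau_U]}|\hat\beta^{(j)}|>A_3\omega\}$ is contained in $S^*$. It equals $S^*$ if $\sup_{[\tau_L,\tau_U]}|\beta_0^{(j)}|>2A_3\omega$ for every $j\in S^*$.*

### 4.3. Asymptotic normality

Let $\bar s=\sup_{\tau\in[\tau_0,\tau_U]}s_n(\tau)$. The active covariates may change from level to level.

**Theorem 4.3.** *Suppose that (C1)–(C5) hold with $K$ fixed, that $\|\Sigma^{-1}\mathbf e_j\|_1\le K$, that $\sqrt n\,\pi_n\to0$, and that*
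$$(1+\bar s)\log^2(p\vee n)=o(\sqrt n).$$
*Then $\hat\sigma=O_p(1)$, and $\sqrt n\{\check\beta^{(j)}-\beta_0^{(j)}(\tau_U)\}/\hat\sigma$ converges in distribution to $N(0,1)$.*

### 4.4. Lower bounds

Fix the three levels and take $K$ sufficiently large. Let $\mathcal P_s$ be the set of laws satisfying (1) and (C1)–(C5) for which $\Sigma$ is the identity, $\pi_n=0$, $S^*=\{1\}$, and at most $s$ slope functions are nonzero. Thus no covariate has any effect on $[\tau_L,\tau_U]$.

**Theorem 4.4.** *For all large $n$, all $n^2\le p\le e^{\sqrt n}$ and all integers $1\le s\le1/\omega$, every estimator $\hat t$ based on $n$ observations satisfies*
$$\sup_{P\in\mathcal P_s}P\big(|\hat t-\beta_0^{(1)}(\tau_U)|\ge cs\omega^2\big)\ge1/3.$$

Without censoring, a sample quantile would estimate this parameter at rate $n^{-1/2}$. With censoring, that rate is impossible when $s\gg\sqrt n/\log p$. For $s=\lfloor1/\omega\rfloor$, Theorems 4.2 and 4.4 show that the minimax rate is exactly $\omega$. The sequential Lasso is polynomially slower on this class.

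**Proposition 4.1.** *Let $p\ge n$, $\omega\to0$ and $s=\lfloor1/\omega\rfloor$. There are laws in $\mathcal P_s$ and a constant $A$ with the following property. Suppose that, for some fixed $A'$, the grid in (2) has mesh at most $A'\omega$ and $A\omega\le\eta_k\le A'\omega$ for all $k$. Then, with probability tending to one,*
$$\inf_{\tau\in[\tau_L,\tau_U]}|\tilde\beta^{(1)}(\tau)-\beta_0^{(1)}(\tau)|\ge c\sqrt\omega.$$

### 4.5. Tuning and computation

The procedures require an upper bound $K$, but not the sparsity at any level. The tuning constants given by the proofs are conservative, and the factor $p^4$ makes a direct implementation expensive. Our results concern what is attainable in polynomial time. We make no claim about numerical performance.

## Appendix A: Propositions A.1 and A.2

Let $K_1=4K^8$, and take $A_0$ and $B$ from Lemma C.6. Set
$$L=B+(K+1)K_1+1,\qquad W=Ke^K,\qquad\gamma=1/(2K^2),$$
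and take $\kappa$ from Lemma C.5.

For the second block, write $q_i=q(\cdot,Z_i)$ and
$$D_i=\hat q_i-q_i,\qquad e_i=D_i(h_0)^2+\int_ID_i'(h)^2\,dh.$$
By the Cauchy–Schwarz inequality, $\sup_ID_i^2\lesssim e_i$. Call subject $i$ *regular* if $\sup_I|D_i|\le\gamma$. A subject who is not regular has $e_i\ge c$.

In both propositions, (C1)–(C5) hold, and $U_*,U,V_k$ denote the values at the end of the pass.

**Proposition A.1.** *With high probability, $\sum_ie_i+\|U_*\|_\infty+\|U\|_\infty\lesssim n\omega$.*

**Proposition A.2.** *With high probability, $\max_k\|V_k\|_\infty\lesssim n\omega$.*

The first proposition controls the squared prediction errors and the weighted residuals. The second allows us to treat the weighted risk sets as if nobody had left the study.

## Appendix B: Technical proofs

We use the Azuma–Hoeffding inequality in the following form. Consider at most $(p\vee n)^{10}$ martingales, each with $n$ increments of size $O(1)$. With high probability, all their terminal values are $O(n\omega)$. In particular, (C3) gives $\sum_i\pi(Z_i)\lesssim n\omega$. Note also that $\epsilon\lesssim\omega$.

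In the first three proofs we condition on the first block and assume the conclusion of Lemma C.6. Subtracting $Z_i^Tb$ from $T_i$ and $C_i$, we may take $b=0$. Lemma C.1 then gives $\sup_I\|\theta\|_1\le L-1$. The quantities $D_i$, $D_i'$, $f_{ik}$, $\|\psi_{ik}\|_\infty$ and $\sum_k|\xi_{ik}|$ are all $O(1)$.

Let $E_i$ denote expectation given $Z_i$ and all earlier subjects. The curve $\hat q_i$, the weights $w_{ik}$ and the regularity of subject $i$ are fixed under $E_i$.

**Proof of Proposition A.1.** Lemma C.2, applied to $U_*$, gives
$$L\|U_*\|_\infty+\sum_ia_i\xi_{i0}\le O(n\omega).$$
Because $Z_i$ is a subvector of $\phi_i$, we have $|\sum_iq_i(h_0)\xi_{i0}|\le(L-1)\|U_*\|_\infty$. Hence
$$\|U_*\|_\infty+\sum_iD_i(h_0)\xi_{i0}\le O(n\omega).$$
Replacing $\xi_{i0}$ by $E_i\xi_{i0}$ costs $O(n\omega)$. Lemma C.3 and the boundedness of $D_i$ now give
$$\|U_*\|_\infty+\sum_iD_i(h_0)^2\lesssim n\omega.\tag{6}$$

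Next put $g_{ik}=\mu(h_k)w_{ik}\xi_{ik}$. The inner product of the current $\Pi(U)$ with the $i$th increment of $U$ is $-L^{-1}\sum_kf_{ik}g_{ik}$. By Lemma C.2,
$$L\|U\|_\infty+\sum_{i,k}f_{ik}g_{ik}\le O(n\omega).$$
Write $\theta'(h_k)=\sum_{r\ge k}d_r$, where $d_m=\theta'(h_m)$ and $d_r=\theta'(h_r)-\theta'(h_{r+1})$ for $r<m$. Lemma C.1 gives $\sum_r\|d_r\|_1\le(K+1)K_1\le L-1$. Thus $|\sum_{i,k}q_i'(h_k)g_{ik}|\le(L-1)\|U\|_\infty$, and
$$\|U\|_\infty+\sum_{i,k}\{f_{ik}-q_i'(h_k)\}g_{ik}\le O(n\omega).$$
Replacing $g_{ik}$ by $E_ig_{ik}$ again costs $O(n\omega)$. Lemma C.5 then yields
$$\|U\|_\infty+\sum_i\int_ID_i'^2\lesssim n\omega+\sum_iD_i(h_0)^2.$$
Together with (6), this proves the proposition. □

**Proof of Proposition A.2.** Let $\alpha_{ik}$ be the inner product in step (b). For a regular subject, Lemma C.4 gives $1/W\le E_iy_{ik}\le1$. The choice of $w_{ik}$ therefore ensures that
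$$\alpha_{ik}(1-w_{ik}E_iy_{ik})\le0.$$
For any other subject this quantity is $O(1)$, and by Proposition A.1 there are $O(n\omega)$ such subjects. The martingale bound gives $\sum_i\alpha_{ik}(1-w_{ik}y_{ik})\le O(n\omega)$ for all $k$. Now apply Lemma C.2 to each $V_k$. □

**Proof of Theorem 4.1.** Define
$$\ell_{ik}=1-\frac{q_i'(h_k)}{v_{ik}}-\frac{\{t_{ik}-q_i(h_k)\}q_i''(h_k)}{v_{ik}^2}$$
and, for $0\le r\le m$,
$$\zeta_{ir}=\frac{\xi_{i0}}{1-\tau_0}+\sum_{k=1}^rw_{ik}\xi_{ik}+\epsilon\sum_{k=1}^r\ell_{ik}(1-w_{ik}y_{ik}).$$
We claim that
$$\frac{D_i(h_r)}{q_i'(h_r)}=E_i\zeta_{ir}+O\{e_i+\epsilon+\pi(Z_i)\}.\tag{7}$$
If subject $i$ is not regular, both main terms are bounded and $e_i\ge c$, so (7) holds.

If the subject is regular, the function $\ell$ of Lemma C.4 equals $\ell_{ik}+O(\epsilon)$ on $I_k$. That lemma gives
$$\sum_{k=1}^rw_{ik}E_i\xi_{ik}=\epsilon\sum_{k=1}^r\ell_{ik}w_{ik}E_iy_{ik}+O(e_i+\epsilon)$$
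and
$$\frac{D_i(h_r)}{q_i'(h_r)}=\frac{D_i(h_0)}{q_i'(h_0)}+\epsilon\sum_{k=1}^r\ell_{ik}+O(e_i+\epsilon).$$
By the first identity, the terms containing $E_iy_{ik}$ cancel in $E_i\zeta_{ir}$. The second identity and the expansion in Lemma C.3 then prove (7).

Fix $j$ and $r$, and put $x_i=Z_i^{(j)}q_i'(h_r)$. Multiply (7) by $x_i$ and sum over $i$. Proposition A.1 and the martingale bound give, simultaneously for all $j$ and $r$,
$$\sum_iZ_i^{(j)}D_i(h_r)=\sum_ix_i\zeta_{ir}+O(n\omega).\tag{8}$$

Each of $q_i,q_i',q_i''$ is a linear form in $Z_i$ whose coefficients have bounded $\ell_1$ norm. Since $Z_i^{(1)}=1$, there are vectors $u$ and $u_k$ of bounded $\ell_1$ norm, not depending on $i$, such that
$$x_i=\langle u,\phi_i\rangle,\qquad x_i\ell_{ik}=\langle u_k,\psi_{ik}\rangle.$$
With $U_0=0$, it follows that
$$\sum_ix_i\zeta_{ir}=\frac{\langle u,U_*\rangle}{1-\tau_0}+\sum_{k=1}^r\frac{\langle u,U_k-U_{k-1}\rangle}{\mu(h_k)}+\epsilon\sum_{k=1}^r\langle u_k,V_k\rangle.$$
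Summation by parts bounds the middle term by $2\|u\|_1\|U\|_\infty/\mu(h_U)$ in absolute value. All three terms are therefore $O(n\omega)$, by Propositions A.1 and A.2.

So (8) is $O(n\omega)$ at the grid points. Between grid points, each $D_i$ changes by $O(\epsilon)$. Take $A_1$ to be the resulting constant. □

**Proof of Theorem 4.2.** By Theorem 4.1 and Lemmas C.1 and C.6, $\beta_0(\tau)$ satisfies (5) for every $\tau$. Hence $\delta=\hat\beta(\tau)-\beta_0(\tau)$ satisfies $\|\hat\Sigma\delta\|_\infty\le2A_1\omega$ and $\|\delta\|_1\le2L$. With high probability, all entries of $\hat\Sigma-\Sigma$ are $O(\omega)$. Therefore $\|\Sigma\delta\|_\infty\lesssim\omega$.

Let $S=\{j:|\beta_0^{(j)}(\tau)|>\omega\}$. The inequality $\|\hat\beta(\tau)\|_1\le\|\beta_0(\tau)\|_1$ gives
$$\|\delta\|_1\le2\|\delta_S\|_1+2\|\beta_0(\tau)_{S^c}\|_1\le2\sqrt{s_n(\tau)}\,\|\delta\|+2\omega s_n(\tau).$$
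By (C4), $\|\delta\|^2\le K\|\delta\|_1\|\Sigma\delta\|_\infty\lesssim\omega\|\delta\|_1$. These two inequalities imply the remaining bounds. □

**Proof of Theorem 4.3.** Put $\varrho=(1+\bar s)\omega$. The hypothesis gives $\varrho\to0$ and $\sqrt n\,\omega\varrho^{1/3}\to0$.

*Step 1: the preliminary estimates.* Consider the spline whose second derivative linearly interpolates $\theta''$, and whose value and first derivative at $h_0$ agree with those of $\theta$. By Lemma C.1, it is uniformly within $O(\epsilon)$ of $\theta$ in $\ell_1$. By the preceding proof, it is feasible when $A_2$ is large, and its objective value is $O(\varrho)$.

Consequently, with high probability, $\delta=\bar\theta-\theta$ satisfies
$$\sup_I\|\delta\|_1\lesssim\varrho,\qquad\sup_I\|\Sigma\delta\|_\infty\lesssim\omega,\qquad\sup_I\|\delta'''\|_1\lesssim1.$$
Here we passed from the grid to $I$ using $\|\delta'\|_1\lesssim1$. Lemma C.7 gives, uniformly on $I$,
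$$\|\delta'\|_1\lesssim\varrho^{2/3},\qquad\|\delta''\|_1\lesssim\varrho^{1/3},\qquad\|\delta\|_\Sigma^2+\|\delta'\|_\Sigma^2\lesssim\omega\varrho^{1/3}.\tag{9}$$
For large $n$, every curve $z^T\bar\theta$ with $z\in\mathcal Z$ thus satisfies the hypotheses of Lemma C.4.

The vector $\Sigma^{-1}\mathbf e_j$ is feasible in the program for $\hat u$. Hence $\|\hat u\|_1\le K$ and $\|\Sigma\hat u-\mathbf e_j\|_\infty\lesssim\omega$.

*Step 2: the weights.* All subjects of the third block are regular, so the proof of Proposition A.2 gives $\max_k\|V_k\|_\infty\lesssim n\omega$.

Let $E$ now denote expectation over a new subject, given the first three blocks. The means of the increments of $V_k$, each conditional on the earlier subjects only, sum to $nE[\psi_k(Z)\{1-\bar w_k(Z)y_k\}]$. Applying the martingale bound to every coordinate gives
$$\max_k\big\|E[\psi_k(Z)\{1-\bar w_k(Z)y_k\}]\big\|_\infty\lesssim\omega.\tag{10}$$

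*Step 3: the bias.* Write $D=Z^T\delta$ and $x=(Z^T\hat u)Z^T\bar\theta'(h_U)$. By (9), the function $\ell$ of Lemma C.4 has Lipschitz constant $O(\varrho^{1/3})$. Lemmas C.3 and C.4 give, as in the derivation of (7),
$$E\Xi=E\frac{xD(h_U)}{q'(h_U,Z)}-\epsilon\sum_{k=1}^mE[x\ell(h_k)\{1-\bar w_k(Z)y_k\}]+O(\omega\varrho^{1/3}+\pi_n).$$
The quadratic remainders are bounded here by (9), because $ED(h)^2=\|\delta(h)\|_\Sigma^2$ and $ED'(h)^2=\|\delta'(h)\|_\Sigma^2$.

Now $x\ell(h_k)=\langle u_k,\psi_k(Z)\rangle$ with $\|u_k\|_1\lesssim\|\delta(h_k)\|_1+\|\delta'(h_k)\|_1$. By (9) and (10), the second term is $O(\omega\varrho^{2/3})$. The first term equals
$$\hat u^T\Sigma\delta(h_U)+O(E|D(h_U)D'(h_U)|)=\delta^{(j)}(h_U)+O(\omega\varrho^{1/3}).$$
Therefore
$$\check\beta^{(j)}-\beta_0^{(j)}(\tau_U)=-(\mathbb E_n-E)\Xi+o(n^{-1/2}).$$

*Step 4: the variance.* The variable $\Xi$ is bounded, and $E\Xi\to0$. On the event $N(Z^T\bar\theta(h_0))=1$ we have $\Xi=x$. By Lemma C.3, this event has probability $\tau_0+O(\varrho+\pi(Z))$ given $Z$. Hence $E\Xi^2\ge c\|\hat u\|_\Sigma^2-o(1)$.

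Also $\|\hat u\|_\Sigma\ge\mathbf e_j^T\Sigma\hat u\to1$, because $\|\mathbf e_j\|_\Sigma\le1$. So the variance of $\Xi$ is bounded away from zero. The Berry–Esseen inequality and the consistency of the sample variance, applied conditionally on the first three blocks, finish the proof. □

**A common construction.** In the next two proofs, $\tilde Z$ consists of independent uniform signs. Choose a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(h_0,h_L)$, equal to one on an interval $[t_1,t_2]$. Let $t_*$ be the midpoint of that interval. For $M\subset\{2,\dots,p\}$ with $|M|=s$, put
$$x=c_*\omega\sum_{j\in M}Z^{(j)},\qquad\sigma^2=Ex^2=c_*^2s\omega^2,$$
where $c_*$ is a small constant. Note that $|x|\le c_*$.

In each model, $T$ is obtained by evaluating the stated curve $q$ at an independent standard exponential variable. For small $c_*$, these curves have $1/2\le q'\le2$ and bounded higher derivatives. Their slopes vanish on $[h_L,h_U]$, and no censoring occurs before $t_1$. The laws therefore belong to $\mathcal P_s$ when $K$ is large.

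**Proof of Theorem 4.4.** Define the smooth function
$$g(h)=\varphi(h)\varphi'(h)-\varphi(h)^2/2+\{1-\varphi(h)\}1\{h>t_*\}.$$
For small $(x,v)$, take $q(h)=h+x\varphi(h)+vg(h)$. Let $C=\infty$ with probability $(1+x-v)/2$, and $C=t_*$ otherwise.

Let $P_M$ be the law with $x$ as above and $v=\sigma^2$. Let $P_0$ be the law with $x=v=0$. Their intercepts at $\tau_U$ differ by $\sigma^2$.

Inverting $q$ shows that the survival function of $T$ is
$$\bar F(t;x,v)=e^{-t}\big\{1+x\varphi+x^2(\varphi^2/2-\varphi\varphi')+vg+O(|x|^3+|xv|+v^2)\big\},$$
where the functions are evaluated at $t$. Let $\mathcal D$ be the operator $\partial_v+\frac12\partial_x^2$, evaluated at $x=v=0$. The choice of $g$ gives
$$\mathcal D\bar F(t)=0\quad(t\le t_*),\qquad\mathcal D\{(1+x-v)\bar F(t)\}=0\quad(t\ge t_*).$$

Let $\mathcal L(o;x,v)$ be the likelihood ratio of the outcome $o=(X,\Delta)$ with respect to $x=v=0$. It is smooth in $(x,v)$, with derivatives bounded uniformly in $o$. Differentiating the last two identities in $t$ gives $\mathcal D\mathcal L=0$ for failures. Evaluating them at $t_*$ gives the same for the censored outcome.

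The odd moments of $x$ vanish and $Ex^4\le3\sigma^4$. Taylor's formula therefore yields $E_Z\mathcal L(o;x,\sigma^2)=1+O(\sigma^4)$, uniformly in $o$.

Take two sets $M$ and $M'$, and fix $o$. Given $Z_{M\cap M'}$, the two likelihood ratios are independent. They have the same conditional mean, which is a Lipschitz function of $c_*\omega\sum_{j\in M\cap M'}Z^{(j)}$. Their covariance is thus $O(c_*^2\omega^2|M\cap M'|)$. Under $P_0$, the outcome is independent of $Z$ and each ratio has mean one. It follows that
$$E_0\mathcal L_M\mathcal L_{M'}\le1+C_1\sigma^8+C_1c_*^2\omega^2|M\cap M'|,$$
where $C_1$ does not depend on $c_*$.

Draw $M$ and $M'$ independently and uniformly. The moment generating function of $|M\cap M'|$ is at most that of a binomial variable with parameters $s$ and $s/(p-1)$ [Hoeffding (1963), Theorem 4]. The $\chi^2$ divergence of the average of the $P_M^n$ from $P_0^n$ therefore satisfies
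$$1+\chi^2\le\exp\Big\{C_1n\sigma^8+\frac{s^2p^{C_1c_*^2}}{p-1}\Big\}.$$
We have $n\sigma^8\le c_*^8n\omega^4\le c_*^8$ and $s^2\le n\le\sqrt p$. For small $c_*$ and large $n$, this gives $\chi^2\le1/4$, so the total variation distance is at most $1/4$. Every estimator then errs by at least $\sigma^2/2$ with probability at least $3/8$, under $P_0$ or under some $P_M$. □

**Proof of Proposition 4.1.** Take $q(h)=h+x\varphi(h)$. Subjects with $x\ge0$ have $C=\infty$. For the others, $C$ is drawn with probability $1/2$ from a fixed smooth density on $[t_1,t_2]$, and is infinite otherwise. Here $\sigma\asymp\sqrt\omega$.

Let $G$ and $R$ be the conditional functions defined in Appendix C, and let $\bar G$ and $\bar R$ be their averages over $Z$. Define the pooled cumulative hazard by $d\bar\Lambda=d\bar G/\bar R$.

The conditional hazard is $1-x\varphi'(t)+O(x^2)$, and the conditional survival function is $e^{-t}\{1+O(|x|)\}$. Thus
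$$\frac{d\bar\Lambda}{dt}=1-\varphi'(t)\frac{E[x\Pr(C\ge t\mid Z)]}{\Pr(C\ge t)}+O(\sigma^2).$$
The middle term vanishes for $t\le t_2$. For $t>t_2$, the ratio is a constant between $E|x|/4$ and $E|x|/3$, and $E|x|\asymp\sigma$. Since $\int_{t_2}^\infty\varphi'=-1$, the inverse $\bar t=\bar\Lambda^{-1}$ satisfies
$$\sup_{h\in I}|\bar t(h)-h|\lesssim\sigma,\qquad\inf_{h\in[h_L,h_U]}\{h-\bar t(h)\}\ge c\sigma.\tag{11}$$
It also solves $\bar G(\bar t(h))=\tau_0+\int_{h_0}^h\bar R(\bar t(u))\,du$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability tending to one the averages of $Z^{(j)}N(t)$ and $Z^{(j)}1\{X\ge t\}$ are within $O(\omega)$ of their means, for all $j$ and $t$. We work on this event.

Run (2) with the slopes constrained to be zero. Call the intercepts $\hat t_k$, and put $H_k=H(\tau_k)$. The optimality conditions give
$$\bar G(\hat t_k)=\tau_0+\sum_{r<k}\bar R(\hat t_r)(H_{r+1}-H_r)+O_{A'}(\omega).$$
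The function $\bar R$ is Lipschitz. The function $\bar G$ is monotone, with derivative bounded below near $I$. By induction and the discrete Gronwall inequality, the minimizers exist and satisfy
$$\max_k|\hat t_k-\bar t(H_k)|=O_{A'}(\omega)=o(\sigma).\tag{12}$$

It remains to remove the constraint. The subgradient of the unpenalized loss in a slope coordinate $j$ is within $O(\omega)$ of $E[Z^{(j)}r_k(x)]$, where the intercepts are held fixed and
$$r_k(x)=G(\hat t_k\mid x)-\tau_0-\sum_{r<k}R(\hat t_r\mid x)(H_{r+1}-H_r).$$
The integral version of this expression vanishes along the true conditional quantile curve. Hence (11) and (12) give $|r_k(x)|\lesssim|x|+\sigma$ for large $n$.

The expectation $E[Z^{(j)}r_k(x)]$ is zero for $j\notin M$ and is the same for all $j\in M$. By Bessel's inequality it is $O(\sigma/\sqrt s)=O(\omega)$. For large $n$, the constants in these bounds on the subgradient do not depend on $A'$.

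If $A$ is large, every slope subgradient is therefore strictly smaller than $\eta_k$ in absolute value. By induction on $k$, every minimizer of (2) has zero slopes. The claim follows from (11) and (12). □

## Appendix C: Lemmas

**Lemma C.1.** *Under (C1), $\|u\|_1\le K\sup_{z\in\mathcal Z}|z^Tu|$ for all $u$. Under (C1) and (C2), the first three derivatives of $\theta$ have $\ell_1$ norm at most $K_1$ on $J$.*

*Proof.* A bound on $|z^Tu|$ extends to the closed convex hull of $\mathcal Z$. The maximum over the box in (C1) is $|u^{(1)}|+K^{-1}\sum_{j\ge2}|u^{(j)}|$, which proves the first claim.

The function $q(\cdot,z)$ is the inverse of $\Lambda(\cdot\mid z)$, so
$$q'=1/\lambda,\qquad q''=-\dot\lambda/\lambda^3,\qquad q'''=-\ddot\lambda/\lambda^4+3\dot\lambda^2/\lambda^5.$$
Each is bounded by $4K^7$. Since $\mathcal Z$ spans $\mathbb R^p$, the function $\theta$ is three times differentiable. Apply the first claim to its derivatives. □

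**Lemma C.2.** *Let $g_1,\dots,g_n\in\mathbb R^d$ satisfy $\|g_i\|_\infty\lesssim1$, where $\log(2d)\lesssim\log(p\vee n)$. Put $u_i=\sum_{l\le i}g_l$. Then*
$$\|u_n\|_\infty\le\sum_i\langle\Pi(u_{i-1}),g_i\rangle+O(n\omega).$$

*Proof.* The function $\Phi(u)=\omega^{-1}\log\sum_a2\cosh(\omega u^{(a)})$ dominates $\|u\|_\infty$ and has gradient $\Pi$. Its second derivative in direction $g$ is $\omega$ times the variance of a variable bounded by $\|g\|_\infty$. Hence
$$\Phi(u_i)-\Phi(u_{i-1})\le\langle\Pi(u_{i-1}),g_i\rangle+O(\omega).$$
Sum over $i$, and note that $\Phi(0)=\log(2d)/\omega\lesssim n\omega$. □

In the next three lemmas we fix $z\in\mathcal Z$ and suppress it. Put $G(t)=E[N(t)\mid z]$ and $R(t)=\Pr(X\ge t\mid z)$. Conditional independence and (C3) give
$$dG=R\lambda\,dt,\qquad1/W\le R\le1\qquad\text{on }\mathcal T(z).\tag{13}$$
Since $q'\ge1/K$, every point within $\gamma$ of $q(I)$ belongs to $\mathcal T(z)$.

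**Lemma C.3.** *The function $\Gamma(d)=G(q(h_0)+d)-\tau_0$ satisfies, for all real $d$,*
$$\operatorname{sign}(d)\Gamma(d)\ge c(|d|\wedge1)-\pi(z),\qquad\frac{\Gamma(d)}{1-\tau_0}=\frac d{q'(h_0)}+O\{d^2+\pi(z)\}.$$

*Proof.* Within distance $\gamma$ of $q(h_0)$, the function $G$ differs from the distribution function of $T$ by at most $\pi(z)$. On this range the density $\lambda e^{-\Lambda}$ is Lipschitz and bounded below. At $q(h_0)$ it equals $(1-\tau_0)/q'(h_0)$. Both claims follow for $|d|\le\gamma$. For $|d|>\gamma$, the first follows from the monotonicity of $G$, and the second from $|\Gamma|\le1$. □

**Lemma C.4.** *Let $\hat q$ be a Lipschitz curve on $I$ with $1/(2K)\le\hat q'\le L$. Suppose that $D=\hat q-q$ satisfies $\sup_I|D|\le\gamma$. Define*
$$\rho=\lambda(\hat q)\hat q'-1,\qquad\ell=\frac{D'}{\hat q'}-\frac{Dq''}{\hat q'^2}.$$
*Then $\rho=\ell+O(D^2+D'^2)$. Moreover, for $k\ge1$ and $h\in I$,*
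$$E[y_k\mid z]=\frac1\epsilon\int_{I_k}R(\hat q)\in[1/W,1],\qquad E[\xi_k\mid z]=\int_{I_k}R(\hat q)\rho,$$
$$\frac{D(h)}{q'(h)}=\frac{D(h_0)}{q'(h_0)}+\int_{h_0}^h\rho+O\{D(h)^2+D(h_0)^2\}.$$

*Proof.* Taylor's formula gives $\lambda(\hat q)=1/q'-Dq''/q'^3+O(D^2)$. Thus
$$\rho=D'/q'-Dq''\hat q'/q'^3+O(D^2).$$
Replacing $q'$ by $\hat q'$ in the denominators costs $O(D'^2+|DD'|)$, which proves the first claim.

The two expectations follow from (13). Finally, the function $\Lambda(\hat q(h))-h$ has derivative $\rho$ and equals $D/q'+O(D^2)$. □

The next lemma does not require the predicted curve to stay in $\mathcal T(z)$.

**Lemma C.5.** *There is $\kappa=\kappa(K)$ with the following property. Let $|f_k|\le L$ and $1\le w_k\le W$. Let $\hat q$ be continuous with slope $f_k\vee(2K)^{-1}$ on $I_k$, and put $D=\hat q-q$. Then*
$$\sum_{k=1}^m\mu(h_k)w_k\{f_k-q'(h_k)\}E[\xi_k\mid z]\ge c\int_ID'^2-O\{D(h_0)^2+\epsilon\}.$$

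*Proof.* Regard $f$ and $w$ as step functions. On $(h_0,h_U]$, let $\nu$ be the signed measure $dG(\hat q(h))-R(\hat q(h))\,dh$. Its total variation is at most $1+K$, and $\nu(I_k)=E[\xi_k\mid z]$. The left side is therefore $\mathcal E+O(\epsilon)$, where
$$\mathcal E=\int\mu w(f-q')\,d\nu.$$
Because $q'\ge1/K$, we can write $f-q'=\alpha D'$ with $1\le\alpha\le2K(L+K)$. The constants $c_1,C_1,C_2$ below do not depend on $\kappa$.

Let $h^*$ be the first point at which $|D|\ge\gamma$, or $h_U$ if there is none. On $(h_0,h^*]$, (13) gives $d\nu=R(\hat q)\rho\,dh$, where
$$\rho=\lambda(\hat q)D'+\{\lambda(\hat q)-\lambda(q)\}q'.$$
The last term is at most $K^2|D|$ in absolute value. Hence, on this interval,
$$w(f-q')R(\hat q)\rho\ge c_1D'^2-C_1D^2.$$

If $h^*<h_U$, then $|D(h^*)|\ge\gamma$. The contributions of $(h^*,h_U]$ to $\mathcal E$ and to $\int\mu D'^2$ are each bounded by a constant times $\mu(h^*)$, and so by a constant times $\mu(h^*)D(h^*)^2$. In all cases,
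$$\mathcal E\ge c_1\int_I\mu D'^2-C_2\Big\{\mu(h^*)D(h^*)^2+\int_{h_0}^{h^*}\mu D^2\Big\}.$$
Now
$$(\mu D^2)'=-\kappa\mu D^2+2\mu DD'\le-\frac\kappa2\mu D^2+\frac2\kappa\mu D'^2.$$
For $\kappa\ge2$, integrating this inequality bounds the expression in braces by $D(h_0)^2+(2/\kappa)\int_I\mu D'^2$. Choose $\kappa=2\vee(4C_2/c_1)$ and use $\mu\ge e^{-\kappa K}$. □

**Lemma C.6.** *There are constants $A_0$ and $B$ such that, with high probability, every solution of (3) satisfies $\|b-\theta(h_0)\|_1\le B$.*

*Proof.* Let $S=\{j:|\beta_0^{(j)}(\tau^\circ)|>\omega\}$. By (C5) and Lemma C.1, $|S|\le K/\omega$ and $\|\theta(h_0)_{S^c}\|_1\le K_2:=K+KK_1$.

Consider moving from $\theta(h_0)$ to $\theta(h_0)+u$, where $\|u\|_1=B$. The expected loss increases by
$$E\int_0^{Z^Tu}\Gamma(t)\,dt\ge c\min(\|u\|^2,\|u\|)-K\omega B.$$
Here we used Lemma C.3, together with (C4) and the Paley–Zygmund inequality $\Pr(|Z^Tu|\ge\|u\|_\Sigma/2)\ge9/(16K)$.

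The loss is 1-Lipschitz in $Z^Tu$. By symmetrization, contraction and the bounded differences inequality, with high probability the empirical increase is within $C_0B\omega$ of its mean for all such $u$. The constant $C_0$ is absolute. The $\ell_1$ norm increases by at least $B-2\sqrt{|S|}\,\|u\|-2K_2$.

With $A_0=2(C_0+K)$, the penalized objective thus increases by at least
$$c\min(\|u\|^2,\|u\|)-2A_0\sqrt{K\omega}\,\|u\|+A_0\omega(B/2-2K_2).$$
For small $\omega$, the first two terms sum to at least $-A_0^2K\omega/c$. The whole expression is positive if $B$ is a large enough constant. Convexity completes the proof. □

**Lemma C.7.** *Let $0<\varrho\le1$, and let $\delta:I\to\mathbb R^p$ have a Lipschitz second derivative. Suppose that $\|\delta\|_1\lesssim\varrho$, $\|\Sigma\delta\|_\infty\lesssim\omega$ and $\|\delta'''\|_1\lesssim1$ uniformly on $I$. Then (9) holds.*

*Proof.* By symmetry, take $h$ in the left half of $I$. For $0<t\le|I|/4$, put
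$$d_t=\frac{-3\delta(h)+4\delta(h+t)-\delta(h+2t)}{2t}.$$
Then
$$\|d_t-\delta'(h)\|_1\lesssim t^2,\qquad\|d_t\|_1\lesssim\varrho/t,\qquad\|\Sigma d_t\|_\infty\lesssim\omega/t.$$
The second difference similarly gives $\|\delta''(h)\|_1\lesssim\varrho/t^2+t$. Taking $t=t_0:=\varrho^{1/3}|I|/4$ proves the first two bounds in (9).

The inequality $\|u\|_\Sigma^2\le\|u\|_1\|\Sigma u\|_\infty$ gives
$$\|\delta(h)\|_\Sigma^2\lesssim\omega\varrho,\qquad\|d_{t_0}\|_\Sigma^2\lesssim\omega\varrho^{1/3},\qquad\|d_{t/2}-d_t\|_\Sigma\lesssim\sqrt{\omega t}.$$
Summing the last bound over $t=2^{-l}t_0$, $l\ge0$, proves the third. □
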